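\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\q}{\mathopen?}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}

\title{The Partition Semantics of Questions:\\ When Are Answers Developments?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shan and ten Cate (2002) showed that, in Groenendijk and Stokhof's partition theory, the answers to a question are equivalent to its \emph{developments}, the formulas assembled from its instances. Their theorem allows a common ground of first order facts. Speakers also take other things for granted, for example that there are finitely many people, or that induction holds for every property.

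We let the common ground be any class of Henkin frames and prove a converse: if answers are developments, then the first order facts already determine entailment between questions. The converse holds under each of three conditions: (i) all rigid symbols are names; (ii) domains are countable and all relations are available; (iii) the common ground is true of one infinite structure with all its relations and settles that structure's theory, where every individual is named, the vocabulary is no larger than the domain, and rigidly definable sets are boundedly finite or of full size. An example with a rigid order shows that some condition is needed. We also classify the extensions of classical predicate logic that have Craig interpolation. With equality, they are those axiomatized by statements about the size of the domain. Without equality, exactly two are consistent.
\end{abstract}

\section{The partition theory and the common ground}
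\label{s:partition}

For Groenendijk and Stokhof (1984), to ask a question is to divide the possible worlds into cells, one for each complete answer. We begin with the version of this theory studied by Shan and ten Cate (2002), and then widen its notion of context.

The language is first order with equality. Some function symbols, possibly including constants, are marked as \emph{rigid}. A model $M=(W,D,I)$ assigns to each world in $W$ a structure with domain $D$, and gives each rigid symbol the same interpretation throughout. A formula $\phi$ gives rise to a question $\q\phi$. For instance, \emph{Who danced?} is $\q Px$. Two worlds \emph{agree on} $\q\phi$ if the same assignments satisfy $\phi$ in both. For a set of formulas $\Phi$ and a sentence or set of sentences $\chi$, we write
\begin{equation}
\label{e:entailment}
\q\Phi\models_\chi\q\psi
\end{equation}
if, in every model whose worlds all satisfy $\chi$, worlds that agree on the questions in $\q\Phi$ also agree on $\q\psi$. If $\psi$ is a sentence, it is then an \emph{answer} to $\q\Phi$ in the context $\chi$.

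A term is \emph{rigid} if all its function symbols are. A \emph{development} of $\Phi$ is obtained by applying boolean connectives and quantifiers to formulas of two kinds: identities between rigid terms, and members of $\Phi$ with rigid terms substituted for their variables. Worlds that agree on $\q\Phi$ clearly agree on each development of $\Phi$. Using Craig's (1957) interpolation theorem, Shan and ten Cate proved that nothing else is entailed.

\begin{theorem}[Shan and ten Cate 2002]
\label{t:source}
Let $\Phi$ be finite and $\chi$ a sentence. If $\q\Phi\models_\chi\q\psi(\vec y)$, then $\chi\models\forall\vec y(\psi\leftrightarrow\vartheta)$ for some development $\vartheta(\vec y)$ of $\Phi$.
\end{theorem}

Now suppose it is known that the dancers at a party formed couples, with at most one left over. Suppose it is also known that there are finitely many people. Then \emph{Every dancer had a partner} answers \emph{Who danced?}, since it is true just in case the number of dancers is even. No development of $\q Px$ says this. Theorem~\ref{t:source} does not apply, because finiteness is not a first order fact.

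Knowledge of this kind is common. We may know that the numbers are the standard ones, or that every individual is a ground term, as in Prolog. More modestly, we may accept a scheme such as induction or the pigeonhole principle for all properties, including those found in other worlds. General models in the style of Henkin (1950) and Gallin (1975) cover all these cases.

Fix a vocabulary $\sigma$ that contains the rigid symbols and possibly others. Besides $\sigma$, the language has infinitely many predicate symbols of each arity, including arity zero. We call them \emph{free}. They are non-rigid, and the common ground does not single out any of them.

\begin{definition}[Common ground]
A \emph{frame} is a pair $(A,\PP)$, where $A$ is a $\sigma$-structure and $\PP$ is a family of relations on its domain. We require $\PP$ to contain every relation that is first order definable, with parameters, from $A$ and members of $\PP$. The frame is \emph{full} if $\PP$ contains all relations. A \emph{world over} the frame is an expansion of $A$ that interprets the free symbols in $\PP$.

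A \emph{common ground} is a nonempty class $\K$ of frames. A model \emph{respects} $\K$ if there is a single family $\PP$ such that each of its worlds $w$ is a world over some frame $(A_w,\PP)\in\K$. We write $\q\Phi\models^\K_\chi\q\psi$ for \eqref{e:entailment} restricted to models that respect $\K$.
\end{definition}

A sentence is \emph{valid} if it holds in all worlds over frames in $\K$, and \emph{possible} if it holds in one of them. Throughout, $\Lambda$ is the set of valid sentences, and $\Gamma$ is the set of valid sentences without free symbols. We call the members of $\Gamma$ the \emph{facts}. A sentence is possible iff it holds in some model of $\Lambda$.

\begin{definition}
A common ground $\K$ has the \emph{development property} if, whenever $\q\Phi\models^\K_\chi\q\psi(\vec y)$, there is a development $\vartheta(\vec y)$ of $\Phi$ such that $\chi\to\forall\vec y(\psi\leftrightarrow\vartheta)$ is valid. It is \emph{first order} if
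\begin{equation}
\q\Phi\models^\K_\chi\q\psi\quad\text{iff}\quad\q\Phi\models_{\Gamma\cup\{\chi\}}\q\psi\enspace.
\end{equation}
In both cases $\Phi$ ranges over finite sets of formulas, $\chi$ over sentences, and $\psi$ over formulas.
\end{definition}

The dancers show that a common ground can lose the development property by going beyond its facts. But finiteness is a strong assumption. Might some weaker principle add entailments while keeping every answer a development? In the next section we show that, under broad conditions, none does.

\section{A converse to the syntactic characterization}
\label{s:converse}

We start with the easy direction. Call $\K$ \emph{complete} if every sentence consistent with $\Gamma$ is possible, that is, if every valid sentence follows from the facts.

\begin{lemma}
\label{l:easy}
\textup{(a)} If $\K$ is first order, then it is complete and has the development property.
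\textup{(b)} If $\K$ is complete and has the development property, then it is first order.
\textup{(c)} If $\K$ is complete and all symbols of $\sigma$ are rigid, then it is first order.
\end{lemma}

\begin{proof}
A counterexample to \eqref{e:entailment} needs only two worlds. It can therefore be described in first order logic with two copies of the non-rigid symbols (ten Cate and Shan 2002).

(a) By compactness, an entailment in the context $\Gamma\cup\{\chi\}$ uses only finitely many facts, so Theorem~\ref{t:source} supplies a development. For completeness, let $\chi$ be impossible and $p$ a fresh nullary symbol. Vacuously, $\q\emptyset\models^\K_\chi\q p$. A model of $\Gamma\cup\{\chi\}$ would give two worlds differing only on $p$, so there is no such model.

(b) Models that respect $\K$ satisfy $\Gamma$, so entailment given $\Gamma$ implies entailment over $\K$. Conversely, an entailment over $\K$ yields a development $\vartheta$ such that $\chi\to\forall\vec y(\psi\leftrightarrow\vartheta)$ is valid. This sentence follows from $\Gamma$, so the entailment holds given $\Gamma$.

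(c) Only free symbols need to be doubled. A counterexample to an entailment given $\Gamma$ is thus described by a sentence consistent with $\Gamma$. That sentence is possible, which gives a counterexample that respects $\K$.
\end{proof}

One more notion is needed to state our main result. An infinite structure is \emph{balanced} if for every formula $\phi(x,\vec y)$ there is a number $m$ such that each instance $\phi(x,\vec b)$ has either at most $m$ solutions or as many as the domain has elements. For countable structures this is known as elimination of $\exists^\infty$. The natural numbers with zero and successor are balanced, and so are the rational order and the real field.

\begin{theorem}
\label{t:main}
Let $\K$ be a common ground that meets at least one of the following conditions.
\begin{enumerate}
\item[\textup{(i)}] Every rigid symbol is a constant.
\item[\textup{(ii)}] Every frame in $\K$ is full, and its domain is finite or countably infinite.
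\item[\textup{(iii)}] $\K$ contains the full frame over an infinite structure $A$, and $\Gamma$ is the complete theory of $A$. Moreover $|\sigma|\le|A|$, every element of $A$ is denoted by a closed rigid term, and the reduct of $A$ to the rigid symbols is balanced.
\end{enumerate}
Then $\K$ has the development property iff it is first order.
\end{theorem}

By Lemma~\ref{l:easy}, it suffices to show that the development property implies completeness. Here is the plan for (i). The development property lets us merge two descriptions whenever their shared vocabulary cannot tell them apart. We merge ``$Q$ is odd'' with ``$Q$ is even'', and obtain a failure of induction. At the place where induction fails, finite pieces of any structure can be assembled into a model of a given sentence true in it. A second merger identifies that model with the world itself. For (iii) we first hide the rigid functions behind a generic map. For (ii) we use a diagonal argument instead.

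Two tools will be used repeatedly. The first is \emph{reinterpretation}. Since frames are closed under definability, $\Lambda$ is closed under substituting formulas for free symbols, with any extra variables universally quantified. So if we take a model of $\Lambda$ and reinterpret free symbols by relations definable in it with parameters, we get another model of $\Lambda$. In particular, we may reinterpret them by finite relations. Likewise, any model of $\Gamma$ becomes a model of $\Lambda$ when all free symbols are made empty.

The second tool is the familiar passage from definability to interpolation (see V\"a\"an\"anen 2025).

\begin{lemma}
\label{l:separate}
Let $\K$ have the development property. Suppose that the sentence $\alpha\land\beta$ is impossible and that $\beta$ contains only free symbols. Let $C$ be the set of symbols common to $\alpha$ and $\beta$. Then some sentence $\vartheta$ in $C$ and the rigid symbols \emph{separates} $\alpha$ from $\beta$: both $\alpha\to\vartheta$ and $\beta\to\neg\vartheta$ are valid.
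\end{lemma}

\begin{proof}
Take a fresh nullary symbol $p$, and put
\[
\chi=(p\land\alpha)\lor(\neg p\land\beta)\enspace,\qquad
\Phi=\{\,R\vec x\mid R\in C\,\}\enspace.
\]
We claim that $\q\Phi\models^\K_\chi\q p$. Otherwise, some model respecting $\K$ has worlds $w\models\alpha$ and $v\models\beta$ that interpret $C$ alike. The two worlds share their family $\PP$. So we can give the symbols of $\beta$ in $w$ the values they have in $v$, and $\alpha\land\beta$ is possible.

Hence $\chi\to(p\leftrightarrow\vartheta)$ is valid for some closed development $\vartheta$ of $\Phi$. Substituting truth and falsity for $p$ gives the two implications.
\end{proof}

\subsection{Names}

The following lemma contains the two mergers. We state it generally enough to serve for (iii) as well. Call a sentence \emph{plain} if each of its terms is a variable or a closed rigid term.

\begin{lemma}
\label{l:core}
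Let $\mathfrak A$ be an infinite model of $\Lambda$. Reserve finitely many free symbols, and call the others \emph{spare}. Let $T$ be the theory of $\mathfrak A$ in $\sigma$ and the reserved symbols, and call a model of $\Lambda\cup T$ a \emph{$T$-model}. Assume:
\begin{enumerate}
\item[\textup{(S)}] If $\beta$ contains only spare symbols and no $T$-model satisfies $\alpha\land\beta$, then some plain sentence, whose predicate symbols are common to $\alpha$ and $\beta$, is true in all $T$-models of $\alpha$ and false in all $T$-models of $\beta$.
\end{enumerate}
Suppose that $\mathfrak B\models\delta$, and that the $\sigma$-reducts of $\mathfrak B$ and $\mathfrak A$ are elementarily equivalent. Then $\delta$ is possible.
\end{lemma}

\begin{proof}
Given a number $k$ and finitely many closed rigid terms $\vec t$, say that a set \emph{leaves room} if it omits the values of $\vec t$ and at least $k$ further elements.

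\emph{First step.} Let $\varepsilon$ be a sentence in spare symbols that has an infinite model. We show that, for any $k$ and $\vec t$, some $T$-model has a nonempty definable subset that leaves room and on which $\varepsilon$ holds.

By Skolem normal form, we may add spare symbols and assume that $\varepsilon$ is $\forall\vec x\exists\vec y\,\mu$ with $\mu$ quantifier-free. In a model of $\varepsilon$, choose nonempty finite sets $N_1\subseteq N_2\subseteq\cdots$ such that each $\vec x$ from $N_i$ has a witness $\vec y$ in $N_{i+1}$. Using new spare symbols, let $\alpha$ say the following.
\begin{enumerate}
\item The relation $<$ linearly orders $Q$, with a first and a last element. Every $i\in Q$ but the last has an immediate successor $i+1$.
\item The sets $F_i=\{x\mid Fix\}$, for $i\in Q$, are nonempty, leave room, and grow with $i$. Unless $i$ is last, for each $\vec x$ from $F_i$ there is $\vec y$ from $F_{i+1}$ satisfying $\mu$.
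\item The sets $\{x\mid Hsx\}$, for $s\in U$, form a family of subsets of $Q$. This family contains $\emptyset$, is closed under adding two distinct new elements of $Q$, and does not contain $Q$.
\end{enumerate}
Let $\beta$ say that another spare symbol is the graph of an involution $\iota$ of $Q$ without fixed points. The only symbol common to $\alpha$ and $\beta$ is $Q$.

In $\mathfrak A$, we can make $\alpha$ true by finite relations whenever $Q$ is a finite set of odd size. For (2) we use copies of the $N_i$, and for (3) the subsets of even size. We can make $\beta$ true whenever $Q$ has even size. A plain sentence in $Q$ of quantifier rank $r$ cannot distinguish size $2r$ from size $2r+1$ if $Q$ avoids the values of its closed terms. So by (S), some $T$-model satisfies $\alpha\land\beta$.

In this model, define
\[
Y_j=\{\,x\in Q\mid x\le j\text{ or }\iota(x)\le j\,\}\enspace,
\]
and let $J$ consist of those $i\in Q$ such that $Y_j$ belongs to the family in (3) for all $j\le i$. The first $Y_j$ has two elements, so $J$ is nonempty. Each $Y_j$ is closed under $\iota$, so $Y_{j+1}$ either equals $Y_j$ or has two more elements. The last $Y_j$ is $Q$, which is not in the family. Thus every element of $J$ has a successor in $J$.

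Put $P=\bigcup_{i\in J}F_i$. Each tuple from $P$ lies in some $F_i$ with $i\in J$, and has a witness in $F_{i+1}\subseteq P$. So $\varepsilon$ holds on $P$. The set $P$ leaves room because it lies within the last $F_i$.

\emph{Second step.} Let $\sigma_0$ be the set of symbols of $\sigma$ that occur in $\delta$. We regard $\sigma_0$-structures as relational, by replacing functions with their graphs. Let $C_0$ be a copy of $\sigma_0$ made of spare symbols. Rewrite $\delta$ as a sentence $\delta'$ in spare symbols, with $C_0$ in place of $\sigma_0$. Take new spare symbols $P$ and $G$, and consider two new sentences.
\begin{itemize}
\item $\alpha$: $G$ is the graph of a bijection from the domain onto $P$, and the relations $C_0$ are the images under $G$ of the relations $\sigma_0$.
\item $\beta$: $P$ is nonempty, the relations $C_0$ lie within $P$, and $\delta'$ holds on $P$.
\end{itemize}
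If some $T$-model satisfies both, we pull the relations of $\delta'$ back along $G$. This gives a model of $\Lambda$ and $\delta$, and we are done.

Otherwise (S) provides a plain sentence $\vartheta$ in $P$ and $C_0$. Let $k$ be its quantifier rank and $\vec t$ its closed terms. We find a $T$-model of $\alpha$ and a $T$-model of $\beta$ with two properties: $P$ leaves room, and $(P,C_0)$ agrees with the $\sigma_0$-reduct of $\mathfrak B$ up to quantifier rank $k$.

For $\beta$, note that $\mathfrak B$ is infinite. Apply the first step to the conjunction of $\delta'$ with the sentence that describes this reduct up to rank $k$, and then restrict $C_0$ to $P$.

For $\alpha$, apply the first step to a sentence that describes an injective function that is not onto. Extend the function by the identity to the whole domain. Some iterate of it omits at least $k+|\vec t\,|$ elements. After composing with a permutation that moves finitely many elements, its range leaves room. Let $G$ be the resulting definable map, and define $P$ and $C_0$ as $\alpha$ requires. Then $(P,C_0)$ is isomorphic to the $\sigma_0$-reduct of a $T$-model, hence elementarily equivalent to that of $\mathfrak B$.

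Now look at the two models in the vocabulary of $\vartheta$. Each is the disjoint union of $(P,C_0)$ and a bare set, which contains the values of $\vec t$ and at least $k$ more elements. The same identities hold among $\vec t$, since $T$ is complete. So the two models agree up to rank $k$. But $\vartheta$ is true in one and false in the other, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} under condition \textup{(i)}]
Assume the development property, and let $\mathfrak B$ be a model of $\Gamma$ and $\delta$. We must show that $\delta$ is possible.

If $\mathfrak B$ is finite, take the sentence that describes up to isomorphism its reduct to the $\sigma$-symbols of $\delta$. The negation of this sentence is not a fact, so the sentence holds in some frame in $\K$. Finite frames are full, so $\delta$ holds in a world over that frame.

If $\mathfrak B$ is infinite, let $\mathfrak A$ be its $\sigma$-reduct, expanded by empty relations, and reserve no symbols. To verify (S), suppose that no $T$-model satisfies $\alpha\land\beta$. By compactness, $\gamma\land\alpha\land\beta$ is impossible for some $\gamma\in T$. Lemma~\ref{l:separate} separates $\gamma\land\alpha$ from $\beta$, and the separating sentence is plain because all rigid symbols are constants. So Lemma~\ref{l:core} applies.
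\end{proof}

\subsection{Countable domains}

With rigid function symbols, developments can say much more. Over arithmetic, for example, a development can say that a finite set has even size. So the argument above breaks down at its first step. For full countable frames we use an idea of Lindstr\"om (1969): an impossible but consistent sentence can be turned into a guarantee that an order is finite.

We also need the following theorem of Furst, Saxe, and Sipser (1984) and Ajtai (1983). For every $d$ and all sufficiently large $N$, no circuit of depth $d$ and size $N^d$, made of negations and unbounded conjunctions and disjunctions, computes the parity of $N$ bits.

\begin{proof}[Proof of Theorem~\ref{t:main} under condition \textup{(ii)}]
Assume the development property. Suppose for a contradiction that $\delta$ is impossible but holds in a model $\mathfrak B$ of $\Gamma$. As in the previous proof, $\mathfrak B$ must be infinite. There are two cases.

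\emph{Case 1: some $\sigma$-sentence $\gamma$ true in $\mathfrak B$ holds in no infinite frame of $\K$.} Since $\mathfrak B$ is an infinite model of $\Gamma$, the sentence $\gamma$ holds in arbitrarily large finite frames. Let $\alpha$ say that $\gamma$ holds and that a certain relation is an involution of $P$ without fixed points. Let $\beta$ say that another relation is an involution of $P$ with exactly one fixed point. Their conjunction is impossible.

By Lemma~\ref{l:separate}, some sentence in $P$ and the rigid symbols says that $|P|$ is even, in every frame satisfying $\gamma$. In such a frame of size $N$, expand the quantifiers into conjunctions and disjunctions and evaluate the rigid terms. The result is a circuit for parity, of fixed depth and of size polynomial in $N$. For large $N$ there is no such circuit.

\emph{Case 2: every $\sigma$-sentence true in $\mathfrak B$ holds in some infinite frame of $\K$.} Let $\sigma_0$, $C_0$, and $\delta'$ be as in the proof of Lemma~\ref{l:core}. Using new free symbols, let $\lambda$ say the following.
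\begin{enumerate}
\item The relation $<$ linearly orders $L$, with a first element $0$ and a last element $\ell$. Every element but the first has an immediate predecessor.
\item The sentence $\delta'$ holds.
\item For $i\in L$, the relations $\{(x,y)\mid Fsxy\}$ such that $Iis$ form a nonempty set $I_i$ of partial isomorphisms from the $\sigma_0$-structure to the $C_0$-structure.
\item If $i$ immediately precedes $j$, each map in $I_j$ extends to maps in $I_i$ that have any given element in their domain, or in their range.
\end{enumerate}
In a world satisfying $\lambda$ over a frame of $\K$, the set $L$ is finite. Otherwise the descent from $\ell$ by predecessors would never end, and the maps met along the way would form a back-and-forth system. The domain is countable, so the two structures would be isomorphic. The frame is full, so $\delta$ would be possible.

On the other hand, for each $n$ we can satisfy $\lambda$ over an infinite frame with $|L|=n+1$. Choose an infinite frame whose $\sigma_0$-reduct agrees with that of $\mathfrak B$ up to rank $n$. On its domain, place a countably infinite structure elementarily equivalent to $\mathfrak B$ in the vocabulary of $\delta$. The Ehrenfeucht--Fra\"iss\'e theorem gives the sets $I_i$. They consist of countably many finite maps, which can be indexed by the domain.

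Now take further free symbols $G$, $Z$, $S$, $X$, and $X'$. Let $\rho(X)$ state the following equations, where $i+1$ is the immediate successor of $i$ in $L$.
\begin{equation}
\label{e:game}
X(0,x)\leftrightarrow Zx\enspace,\qquad
X(i+1,x)\leftrightarrow\exists y\bigl(Gxy\land\neg X(i,y)\bigr)\enspace.
\end{equation}
Put
\begin{align*}
\alpha&=\lambda\land\rho(X)\land\exists x\bigl(Sx\land X(\ell,x)\bigr)\enspace,\\
\beta&=\rho(X')\land\neg\exists x\bigl(Sx\land X'(\ell,x)\bigr)\enspace.
\end{align*}
Along a finite order, \eqref{e:game} has just one solution, so $\alpha\land\beta$ is impossible. By Lemma~\ref{l:separate}, some sentence $\vartheta$ in $L,<,G,Z,S$ and the rigid symbols separates $\alpha$ from $\beta$. Adding vacuous quantifiers if necessary, write $\neg\vartheta$ as
\[
\exists x_1\neg\exists x_2\neg\cdots\exists x_n\neg\,\mu(x_1,\dots,x_n)\enspace,
\]
with $\mu$ quantifier-free.

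Take an infinite world satisfying $\lambda$ with $|L|=n+1$, and identify its domain with the natural numbers. Choose an injection $h$ from sequences of length at most $n$ into the domain. Do this so that, for $\vec a$ of length $n$, the number $h(\vec a)$ exceeds the value of every term in $\mu(\vec a)$. Let $G$ relate each $h(\vec a)$ to the codes of the extensions of $\vec a$ by one element. Let $S$ contain only the code of the empty sequence. Finally, let $Z$ consist of the numbers $h(\vec a)$ such that $\vec a$ has length $n$ and $\mu(\vec a)$ holds. Although $\mu$ mentions $Z$, this is a legitimate recursion, since $\mu(\vec a)$ consults $Z$ only below $h(\vec a)$.

Let both $X$ and $X'$ be the solution of \eqref{e:game}. By induction on $i$, if $\vec a$ has length $n-i$, then $X(i,h(\vec a))$ holds iff
\[
\exists x_{n-i+1}\neg\cdots\exists x_n\neg\,\mu(\vec a,x_{n-i+1},\dots,x_n)\enspace.
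\]
For $i=n$ this says that our world satisfies $\alpha$ if $\vartheta$ is false, and $\beta$ if $\vartheta$ is true. Either way, $\vartheta$ fails to separate them.
\end{proof}

\subsection{Balanced backgrounds}

Condition (iii) allows rigid functions together with frames that are uncountable or not full. We reduce it to Lemma~\ref{l:core} by means of a generic function, of the kind studied by Winkler (1975) and by Chatzidakis and Pillay (1998).

Let $C$ be a finite set of free symbols, $C^+$ a copy of it, and $E$ a further binary symbol. For a sentence $\vartheta$ in $E$, $C^+$, and the rigid symbols, let $\vartheta^g$ be the result of replacing
\[
Est\ \text{ by }\ g(s)\approx g(t)\enspace,\qquad
R^+t_1\dots t_n\ \text{ by }\ R\,g(t_1)\dots g(t_n)\enspace.
\]

\begin{lemma}
\label{l:hide}
Let $A$ be as in condition \textup{(iii)}, and let $A_0$ be its reduct to the rigid symbols. There is a surjection $g\colon A\to A$ such that every sentence $\vartheta^g$ is equivalent, modulo the theory of $(A_0,g)$, to a plain sentence with predicate symbols in $C$.
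\end{lemma}

\begin{proof}
Put $\kappa=|A|$. A set \emph{blocks} a formula $\phi(\vec x,\vec b)$ of $A_0$ if every solution has an entry in the set. We first claim that each $\phi(\vec x,\vec y)$ has a finite bound $m$ such that every instance blocked by fewer than $\kappa$ elements is blocked by at most $m$.

For a single variable, this holds because $A_0$ is balanced. Next consider $\phi(\vec x,z,\vec y)$ as a formula in $\vec x,z$. Let $m_1$ be its bound when $z$ is counted among the parameters. Let $V$ be the set of $c$ such that no $m_1$ elements block $\phi(\vec x,c,\vec b)$. This set is definable uniformly in $\vec b$. Suppose that $X$ blocks $\phi(\vec x,z,\vec b)$ and $|X|<\kappa$. Then $V\subseteq X$, so the size of $V$ has a finite bound independent of $\vec b$. The formula $\exists z(z\notin V\land\phi)$ is blocked by $X$ together with $m_1$ elements for each $c\in X\setminus V$. These are fewer than $\kappa$ elements, so by induction a bounded number suffice. Adding $V$ to them blocks $\phi$, which proves the claim.

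Call an instance \emph{wide} if its solutions have pairwise distinct entries and no $m$ elements block it, where $m$ is its bound. This is a first order condition on $\vec b$. We want $g$ to satisfy:
\begin{equation}
\label{e:generic}
\text{every wide $\phi(\vec x,\vec b)$ has, for every $\vec u$, a solution $\vec a$ with $g(\vec a)=\vec u$.}
\end{equation}
There are $\kappa$ such requirements, and we meet them one at a time. At each stage $g$ is defined on fewer than $\kappa$ elements, so a wide instance has a solution that avoids them all. Afterwards we extend $g$ arbitrarily. It is onto, because $x\approx x$ is wide. Property \eqref{e:generic} is expressed by sentences in the theory of $(A_0,g)$.

Let $M$ and $M'$ be models of that theory, with interpretations of $C$, that agree on all plain sentences in $C$. By compactness, it suffices to show that they agree on every $\vartheta^g$. We may take them to be $\kappa^+$-saturated. Consider the pairs $(f,h)$ of partial maps from $M$ to $M'$, of size at most $\kappa$, such that:
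\begin{itemize}
\item $f$ is an isomorphism between elementary substructures of the rigid reducts;
\item $h$ is elementary for the vocabulary $C$;
\item $h(g(x))$ is defined and equals $g(f(x))$, for all $x$ in the domain of $f$.
\end{itemize}
One such pair sends the value of each closed rigid term in $M$ to its value in $M'$, in both components. Here we use that every element of $A$ is named.

To add an element to the domain $N$ of $f$, take an elementary substructure $N_1$ of the rigid reduct of $M$, of size $\kappa$, that contains $N$ and the element. By saturation, extend $h$ to $g(N_1)$. We then need an elementary extension of $f$ to $N_1$ that meets the third condition. By saturation again, it is enough to treat one tuple $\vec a$ of distinct elements of $N_1\setminus N$ and one formula $\phi(\vec a,\vec b)$ true of it, with $\vec b$ in $N$. We may assume that $\phi$ asserts distinctness.

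This instance is wide. If $m$ elements blocked it, then $m$ elements of $N$ would, whereas $\vec a$ avoids $N$. So $\phi(\vec x,f(\vec b))$ is wide in $M'$, and by \eqref{e:generic} it has a solution with $g$-values $h(g(\vec a))$, as required.

Elements are added to the range of $f$ symmetrically. Each $f$ preserves the rigid symbols and the relations substituted for $E$ and $C^+$. So the maps $f$ form a back-and-forth system for that vocabulary, and $M$ and $M'$ agree on $\vartheta^g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} under condition \textup{(iii)}]
Assume the development property. Reserve one free symbol for the graph of the function $g$ from Lemma~\ref{l:hide}. Let $\mathfrak A$ be a world over the full frame on $A$ that interprets it so. Since $\Gamma$ is the theory of $A$, completeness will follow from Lemma~\ref{l:core} once we verify (S).

Suppose that no $T$-model satisfies $\alpha\land\beta$, where $\beta$ has only spare symbols. Let $C$ be the set of common symbols. Choose $\gamma\in T$ such that $\gamma\land\alpha\land\beta$ is impossible and $\gamma$ implies that $g$ is a surjective function. Take a fresh symbol $E$, and a fresh copy $R^+$ of each symbol $R$ of $\beta$.
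\begin{itemize}
\item Let $\alpha^+$ say that $\gamma\land\alpha$ holds, that $E$ is the kernel of $g$, and that $R^+$ is the preimage of $R$ under $g$ for each $R\in C$.
\item Let $\beta^+$ say that $E$ is an equivalence relation and a congruence for all the $R^+$, and that the quotient satisfies $\beta$.
\end{itemize}
Their conjunction is impossible, because $g$ would carry the quotient onto the domain and make $\gamma\land\alpha\land\beta$ true. So by Lemma~\ref{l:separate}, some $\vartheta$ in $E$, $C^+$, and the rigid symbols separates them.

In a $T$-model, reinterpret $E$ and the $R^+$ as the kernel of $g$ and the preimages under $g$. If the model satisfied $\alpha$, it now satisfies $\alpha^+$, so $\vartheta^g$ is true. If it satisfied $\beta$, it now satisfies $\beta^+$, so $\vartheta^g$ is false. By Lemma~\ref{l:hide}, we can replace $\vartheta^g$ by a plain sentence.
\end{proof}

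Theorem~\ref{t:main} has a computational consequence. Suppose that the vocabulary is effectively given, the facts are recursively enumerable, and one of the three conditions holds. If answers are developments, then entailment between questions is recursively enumerable, and a first order prover supplied with the facts will find every entailment.

\section{Comparing common grounds}
\label{s:comparing}

Earlier work found many settings in which interpolation fails. Craig (1965) and Mostowski (1968) used truth definitions to refute it for logics that can describe the natural numbers. H\'ajek (1977) and Gurevich (1984) refuted it over finite structures. Lindstr\"om (1969) gave a general result for logics with added quantifiers and the L\"owenheim--Skolem property. Ten Cate and Comer (2025) and V\"a\"an\"anen (2025) survey the subject. Our setting keeps the formulas fixed and varies the valid inferences, and the added inferences may be arbitrarily weak. We now consider three sorts of background knowledge in turn:
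\begin{description}
\item[Principles] Schemes with no fixed vocabulary, such as the pigeonhole principle.
\item[Structures] Complete knowledge of the rigid vocabulary, as with numbers or Prolog terms.
\item[Restricted properties] Assumptions under which most sets are not properties at all.
\end{description}

\subsection{Principles}

Take $\sigma$ to be empty. An \emph{extension of classical predicate logic} is a set $\Lambda$ of sentences closed under consequence and under substitution for predicate symbols, with extra variables universally quantified. It has \emph{interpolation} if, whenever the universal closure of $\alpha\to\beta$ is in $\Lambda$, so are those of $\alpha\to\vartheta$ and $\vartheta\to\beta$, for some $\vartheta$ whose predicate symbols and free variables occur in both $\alpha$ and $\beta$. We allow $\top$ and $\bot$ as formulas.

A consistent extension $\Lambda$ with equality determines a common ground. Its frames are the domains of the models of $\Lambda$, each with the relations definable in that model from parameters. The valid sentences are exactly those in $\Lambda$.

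\begin{corollary}
\label{c:logics}
For a consistent extension $\Lambda$ of classical predicate logic with equality, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $\Lambda$ has interpolation.
\item[\textup{(b)}] Over its common ground, every answer to the single question $\q Px$, in any context, is equivalent in that context to a development of $Px$.
\item[\textup{(c)}] $\Lambda$ is axiomatized by sentences whose only predicate is equality.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (c) says that the common ground is complete. It implies (a) by Craig's theorem and compactness, and (b) by Lemma~\ref{l:easy}. Conversely, (a) and (b) each give Lemma~\ref{l:separate} when the shared vocabulary is one unary symbol. With $\sigma$ empty, this is all that the proof for condition (i) uses: the shared symbol is $Q$ in the first step of Lemma~\ref{l:core}, and $P$ in the second.
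\end{proof}

Thus \emph{Who danced?} detects every principle that goes beyond the size of the domain. That axioms about equality preserve interpolation was already known to Maksimova (1997), in the wider superintuitionistic setting. We have not found the converse in the literature.

Shan and ten Cate also consider the language without equality. There the classification is finite, like Maksimova's (1977) for intermediate propositional logics.

\begin{theorem}
\label{t:two}
Exactly two consistent extensions of classical predicate logic without equality have interpolation: classical logic itself, and the logic of one-element domains.
\end{theorem}

\begin{proof}
The first has interpolation by Craig's theorem. In the second, each predicate behaves like a propositional letter and quantifiers are vacuous, so propositional interpolation applies.

Let $\Lambda$ be consistent and have interpolation. Let $\pi_n$ say that $P_1,\dots,P_n$ partition the domain into nonempty sets. Suppose first that there is a largest $n$ such that $\pi_n$ is consistent with $\Lambda$. If $n\ge2$, then $\Lambda$ proves
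\[
(\pi_n\land P_1y\land P_1z)\to(Qy\to Qz)\enspace,
\]
since otherwise $Q$ would split $P_1$. An interpolant has no predicate symbols, so it is equivalent to $\top$ or $\bot$. Neither works, because the antecedent and the negated consequent are each consistent with $\Lambda$. So $n=1$. By substitution, every relation in a model of $\Lambda$ is then empty or universal, and $\Lambda$ includes the logic of one-element domains. It contains nothing more, since substituting $\top$ and $\bot$ according to a one-element countermodel turns any other sentence into a contradiction.

Now suppose that every $\pi_n$ is consistent with $\Lambda$. A structure with $n$ elements can be imitated in a model of $\Lambda$ and $\pi_n$, with a cell in place of each element. So all finite structures satisfy $\Lambda$.

Let $\varepsilon$ be any satisfiable sentence. Repeat the first step of Lemma~\ref{l:core}, without the clause about leaving room. Replace equality by a shared binary symbol, which both $\alpha$ and $\beta$ declare to be an equivalence relation and a congruence. An interpolant of rank $r$ cannot distinguish finite models in which this symbol is identity, $Q$ has size $2r$ or $2r+1$, and at least $r$ elements lie outside $Q$. So $\alpha\land\beta$ holds in a model of $\Lambda$. Arguing modulo the congruence, we find as before that $\varepsilon$ holds on a nonempty definable set $P$.

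Fix $u\in P$, and reinterpret the symbols of $\varepsilon$ so that every element outside $P$ behaves like $u$. This needs no equality, and it makes $\varepsilon$ true on the whole domain. So every satisfiable sentence is consistent with $\Lambda$, and $\Lambda$ is classical logic.
\end{proof}

\subsection{Structures}

Suppose that all of $\sigma$ is rigid and that its interpretation is completely known. The common ground is then the full frame over one structure $A$. Recall that $A$ is \emph{resplendent} if every sentence with new predicate symbols that is consistent with the elementary diagram of $A$ holds in an expansion of $A$ (Barwise and Schlipf 1976).

\begin{corollary}
\label{c:structures}
Let $A$ be an infinite structure in a rigid vocabulary $\sigma$, with every element denoted by a closed term. Suppose that $A$ is countable, or that it is balanced and $|\sigma|\le|A|$. Then the full frame over $A$ has the development property iff $A$ is resplendent.
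\end{corollary}

\begin{proof}
Here completeness is resplendence. Apply Lemma~\ref{l:easy} and Theorem~\ref{t:main}.
\end{proof}

That resplendence yields interpolation is classical. Moreover, a countable structure in a finite vocabulary is resplendent iff it is recursively saturated (Barwise and Schlipf 1976; Ressayre 1977), and for such structures the corollary is close to Barwise's (1975) analysis of definability by admissible sets. Theorem~\ref{t:main} goes further in allowing arbitrary classes of countable structures, finite ones included, and arbitrary rigid vocabularies.

For example, let time be ordered by the rigid function $\max$, and let every moment have a name. If time is the rational line, which is saturated and hence resplendent, then answers are developments. If time is the real line, they are not: a gap in the order is consistent with the facts, but impossible. They are not over an infinite Herbrand universe in a finite vocabulary either, since structural induction is valid there and does not follow from the facts. For the numerals built from zero and successor, condition (iii) says more. No true scheme can be added to the complete theory without losing the development property, unless it already follows from that theory.

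\subsection{Restricted properties}

Some condition is needed in Theorem~\ref{t:main}. Suppose we take for granted that everything eventually settles down. Say that a relation on the rationals is \emph{settled after} $b$ if it is invariant under all order automorphisms that fix each element $\le b$. (This is the notion of support used in permutation models of set theory.) Let $\PP$ consist of the relations that are settled after some $b$. This family is closed under definability with parameters.

\begin{theorem}
\label{t:example}
Let $\sigma$ consist of the rigid function $\max$. The common ground whose only frame is $((\mathbb Q,\max),\PP)$ has the development property, but it is not first order.
\end{theorem}

\begin{proof}
It is impossible for both $P$ and its complement to be unbounded above, although this is consistent with the facts. So the common ground is not complete, and by Lemma~\ref{l:easy} it is not first order.

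The \emph{pattern} of a tuple relative to $b$ records which of its entries exceed $b$ and how those entries are ordered. A relation $R$ settled after $b$ is coded by relations $R_\pi$ on $(-\infty,b]$, one for each pattern $\pi$, which hold of the remaining entries. The $R_\pi$ can be arbitrary. So, up to isomorphism, the codes are all the countable structures on a dense order with a last element and no first.

Each formula $\phi$ and pattern $\pi$ have a translation $\phi_\pi$ into the language of codes, independent of $b$. It is defined by induction. An existential witness is either at most $b$, or lies in one of finitely many positions above $b$, and all these positions are realized. Write $\phi^\circ$ for the translation when no free variable exceeds $b$.

Suppose that $\q\Phi\models^\K_\chi\q\psi(\vec y)$. Introduce a symbol $R_\phi$ for each $\phi\in\Phi$. Let $\alpha(\vec y)$ say that $\chi$ and $\psi$ hold and that each $R_\phi$ is the extension of $\phi$. Let $\beta(\vec y)$ say the same with $\neg\psi$, using fresh copies of all free symbols except the $R_\phi$. No world satisfies $\alpha\land\beta$, so no code satisfies $\alpha^\circ\land\beta^\circ$. By the L\"owenheim--Skolem theorem and Craig's theorem, some formula in the order and the $(R_\phi)_\pi$ is true in all codes satisfying $\alpha^\circ$ and false in all codes satisfying $\beta^\circ$.

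That the code at $b$ satisfies this formula can be expressed by a formula $\vartheta_0(b,\vec y)$ in the order and the $R_\phi$. If $\alpha(\vec y)$ holds in a world, then $\vartheta_0(b,\vec y)$ holds for all sufficiently large $b$. If $\beta(\vec y)$ holds, then it fails for all sufficiently large $b$. So take
\[
\exists a\forall b\bigl(a<b\to\vartheta_0(b,\vec y)\bigr)\enspace,
\]
express the order by rigid identities, and substitute $\phi$ for each $R_\phi$. The result is a development of $\Phi$ that is equivalent to $\psi$ wherever $\chi$ holds.
\end{proof}

Restricted properties also show that answerhood is the right notion for Corollary~\ref{c:logics}. A question may reveal only part of a world. The weaker \emph{Beth property} concerns only the case where everything but the defined relation is revealed. It requires that if $\delta(R)\land\delta(R')$ validly implies $R=R'$, then $\delta(R)$ validly implies an explicit definition of $R$ from the other symbols.

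\begin{proposition}
Some consistent extension of classical predicate logic with equality has the Beth property but lacks interpolation.
\end{proposition}

\begin{proof}
Call two elements \emph{twins} if transposing them is an automorphism. Call a structure in a finite vocabulary \emph{padded} if it has an infinite set of mutual twins. The sentences true in all padded structures are closed under consequence and substitution. They deny that any relation linearly orders the domain, and this does not follow from the domain being infinite. So by Corollary~\ref{c:logics}, interpolation fails.

Suppose that $\delta(C,R)$ defines $R$ implicitly in padded structures, where $C$ lists the other symbols. Let $\Delta$ consist of $\delta$ and the sentences saying that $(C,R)$ has arbitrarily large finite sets of mutual twins. Suppose that $(C,R)$ and $(C,R')$ both satisfy $\Delta$. Passing to an elementary extension, we may assume that they have infinite sets $Z$ and $Z'$ of mutual twins.

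If $t$ transposes two elements of $Z$, then $(C,tR')$ satisfies $\delta$. The structure $(C,R',tR')$ is padded, as $Z'$ without those two elements shows. So $tR'=R'$. It follows that $Z$ consists of mutual twins in $(C,R,R')$, and so $R=R'$. Thus $\Delta$ defines $R$ implicitly in classical logic. Beth's theorem gives an explicit definition, which holds in all padded models of $\delta$.
\end{proof}

\section{Conclusion}

We asked which common grounds preserve the characterization of answers as developments. Only the first order ones do, in each of three situations:
\begin{enumerate}
\item when the rigid symbols are names, whatever the frames;
\item when the frames are full and countable, whatever the rigid symbols; and
\item when the common ground is true of a named, balanced structure, in the sense of condition (iii).
\end{enumerate}
In these situations, any background knowledge that adds an entailment beyond the facts also adds an answer that cannot be composed from instances of its question.

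Our classification is not complete, and Theorem~\ref{t:example} shows that the conclusion cannot hold everywhere. Two questions remain open. First, does it hold for full frames of any cardinality with arbitrary rigid symbols? If so, the development property would characterize resplendence for all named structures. Second, does it hold for true schemes over a background that is not balanced, such as arithmetic? The scheme behind Theorem~\ref{t:example} is false of arbitrary sets of rationals. We do not know whether some true principle, weaker than induction, can be added to arithmetic while every answer remains a development.

\end{document}
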